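# Query-optimal certification of local Hamiltonians against known and unknown targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A constant-local Hamiltonian $H$ can be certified against a known target $H_0$, to accuracy $\varepsilon$ in normalized Frobenius norm, with total evolution time $\Theta(1/\varepsilon)$. We ask what the tester has to know about $H_0$. We show that one number suffices: the *local strength* $J(H_0)$, the largest $\ell_2$-norm of the Pauli coefficients that touch a single qubit. Given only this number and forward evolution under both Hamiltonians, we certify in time $O(1/\varepsilon)$ with $O(1+J(H_0)/\varepsilon)$ nonadaptive queries. Both bounds are optimal for every individual target, even if the target is fully known and inverse and controlled queries are allowed. For lattice models on $n$ qubits this reduces the best previous query count, which assumes a known target, from $\widetilde O(n/\varepsilon)$ to $\Theta(1/\varepsilon)$. We also determine the cost of not knowing $J$. At the Heisenberg limit, the optimal query count becomes $\Theta\big(\kappa+\ln n/\ln(e+\kappa^{-1}\ln n)\big)$, where $\kappa=J/\varepsilon\ge1$.

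## 1 Introduction

Hamiltonian certification asks whether the dynamics of a device are generated by a prescribed target $H_0$ [GJW+25]. Lee and Shin [LS25] showed that, for Hamiltonians of constant locality, forward evolution for total time $O(1/\varepsilon)$ suffices to detect a deviation of size $\varepsilon$; see also [BCE+26]. This is the Heisenberg limit. Without locality, it cannot be reached by forward evolution [ELZ26, ACC+26].

The evolution time is the same for every target, because these protocols cancel the target by interleaving short queries with $e^{+itH_0}$. The target still matters in two ways. The tester needs its description in order to run it backwards, so a second uncharacterized device cannot serve as the reference. Moreover, the number of queries, which counts how often the device is interrupted, grows with the operator norm and hence with the size of the system. This suggests the following question.

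> *What must a tester know about its target, and which feature of the target determines the number of queries?*

Both parts have the same answer. For $H=\sum_P h_PP$, define the **local strength**

$$J(H)=\max_{i\in[n]}\Big(\sum_{P:\,P_i\ne I}h_P^2\Big)^{1/2}.$$

Its square is the largest influence of a qubit in the sense of [MO10]. We always have $J(H)\le\|H\|_F\le\|H\|_{\rm op}$. It is $O(1)$ for lattice models with bounded couplings, and also for all-to-all two-body models with couplings $\pm n^{-1/2}$.

**Problem 1 (Certification with three levels of knowledge).** Let $H,H_0$ be traceless $k$-local Hamiltonians on $n$ qubits. Given queries to $e^{-itH}$ for $t\ge0$, accept if $H=H_0$ and reject if $\|H-H_0\|_F\ge\varepsilon$, with error probability at most $\delta\le1/3$. The tester receives one of the following.

- **(a) Known target:** the Pauli coefficients of $H_0$.
- **(b) Known strength:** queries to $e^{-itH_0}$ for $t\ge0$, and a number $G\ge\min\{J(H),J(H_0)\}$.
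- **(c) No prior knowledge:** queries to $e^{-itH_0}$ for $t\ge0$, and nothing else.

In (b) and (c), queries to both devices are counted. No other norm bound is promised.

### 1.1 Main results

Constants in asymptotic notation may depend on $k$ unless the dependence is displayed.

**Theorem 1.1 (One number suffices; see Theorem 4.3).** Problem 1(b) can be solved with total evolution time $2^{O(k)}\log(1/\delta)/\varepsilon$ and with $2^{O(k)}(1+G/\varepsilon)\log(1/\delta)$ queries. All queries can be made in parallel, and equal Hamiltonians are always accepted.

A full description of the target gives no further advantage.

**Theorem 1.2 (Instance-optimal certification; see Theorem 5.1).** For every $k$-local target $H_0$ and every $\varepsilon\le J(H_0)$, the query complexity of Problem 1(a) is

$$\Theta\Big(\frac{J(H_0)}{\varepsilon}\log\frac1\delta\Big).$$

The lower bound allows unlimited evolution time, inverse queries and controlled queries. For constant $\delta$, the upper bound is attained with the optimal evolution time $\Theta(1/\varepsilon)$.

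When $\varepsilon>J(H_0)$ and $\delta$ is constant, $O(1)$ queries suffice by Theorem 1.1. Without a bound on the local strength, the system size necessarily enters.

**Theorem 1.3 (The cost of knowing nothing; see Theorems 6.2 and 6.3).** Let $\delta=1/3$ and $\kappa\ge1$. Among testers that solve Problem 1(c) on all pairs in evolution time $O(1/\varepsilon)$, the optimal number of queries on pairs with $J(H)\le\kappa\varepsilon$ is $\Theta(q^*)$, where

$$q^*=q^*(n,\kappa)=\kappa+\frac{\ln n}{\ln(e+\kappa^{-1}\ln n)}.$$

For example, when $J=\varepsilon$, a tester that can trust this value needs $\Theta(1)$ queries. A Heisenberg-limited tester that cannot trust it needs $\Theta(\log n/\log\log n)$.

### 1.2 Technical overview

**An echo without time reversal.** Let $\Delta=H-H_0$ and $W_t=e^{itH_0}e^{-itH}$. If both devices act on $|\psi\rangle$, the overlap of their outputs is $\langle\psi|W_t|\psi\rangle$. The second derivative of $W_t$ involves $H_0$ only through $[H_0,\Delta]$ and unitary factors, and this commutator has norm $O(J\|\Delta\|_F)$. For small $\Delta$ we therefore have $W_t\approx I-it\Delta$ up to times of order $1/J$. This holds although each evolution may separately be far from the identity.

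**Accumulating the phase.** We send a superposition of $\psi^{\otimes m}$ and $\phi^{\otimes m}$ through each device, for random product states $\psi,\phi$. The relative phases of the two outputs differ by about $mt(\langle\psi|\Delta|\psi\rangle-\langle\phi|\Delta|\phi\rangle)$. With $t\approx1/J$ and $m\approx J/\varepsilon$, a swap test detects this difference. Each register is evolved only once, so no product formula is needed.

**Large deviations.** When $\|\Delta\|_F\gg J$ the expansion fails. It still shows that the evolutions separate at some much earlier time. A triangle inequality transfers this separation to a constant fraction of the times we query.

**Lower bounds.** Rotating the most strongly coupled qubit by an angle $\theta$ moves $H_0$ by about $\theta J$. It moves each query by only $O(\theta)$, however long the query is. A tester without prior knowledge must therefore rule out a single strong field among $n$ weak ones. Polynomial extrapolation shows how well such a field can hide.

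### 1.3 Related work and our contributions

**Certification against a known target.** The protocol of [LS25] uses a second-order product formula. Its query count scales as $\varepsilon^{-3/2}$, with the norm dependence left implicit. The table gives the later bounds for constant $k$ and $\delta$, where $\Lambda$ bounds both operator norms.

| | Evolution time | Queries | Promise besides locality |
|---|---|---|---|
| Bluhm et al. [BCE+26] | $O(1/\varepsilon)$ | $O((\Lambda/\varepsilon)^{3/2})$ | operator norm |
| Shin and Tong [ST26] | $\widetilde O(1/\varepsilon)$ | $\widetilde O(\Lambda/\varepsilon)$ | operator norm |
| This work | $\Theta(1/\varepsilon)$ | $\Theta(1+J(H_0)/\varepsilon)$ | none |

Shin and Tong also keep all durations on a common grid of spacing $\widetilde\Theta(1/\Lambda)$. Proposition 4.4 removes these logarithms and, for lattice models, gives a spacing independent of $n$. Our protocol uses ancillas and entangling gates. Its exponential dependence on $k$ is not optimized and is worse than that of [LS25, BCE+26].

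**Comparing two devices.** The swap test [BCWW01] has been used to compare unknown unitaries [KMC22], and the entangled probes we use are standard in metrology [GLM06]. Energy differences of random product states appear in [MFPT24, LS25, ST26], and Lemma 4.1 repackages the argument of [LS25]. Running the energy estimator of [ST26] on each device would already compare two unknown Hamiltonians, given $\Lambda$, at the cost shown in the table. Our contribution is the exact query complexity of all three versions of Problem 1.

**Local norms.** Commutator bounds in terms of $J$ are due to Chen and Brandão [CB21]. We include a short proof of the form we need. Bakshi et al. [BLMT24] obtain size-independent time resolution in Hamiltonian learning under a bound on the local $\ell_1$-norm. Flammia et al. [FKM+26] expand the same echo for times of order $1/\Lambda$.

**Lower bound techniques.** The need for frequent control in Heisenberg-limited learning is studied in [DOS24, BZMT26], and [DOS24] uses unitarily equivalent Hamiltonians as hard instances. We combine this idea with the trigonometric polynomial method, as in [MW23]. Theorem 6.3 adapts moment matching from statistics [WY19].

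### 1.4 Open problems

**Classical communication.** Our tester moves quantum states between the devices. We do not know whether $O(1+J/\varepsilon)$ queries suffice over a classical channel.

**A common step from $J$ alone.** Proposition 4.4 needs more than a bound on $J$. Is there $c_k>0$ such that $e^{-iH}$, up to phase, determines $H$ among traceless $k$-local Hamiltonians with $J(H)\le c_k$, for all $n$?

**Beyond the Heisenberg limit.** Theorem 6.3 gives a tradeoff between time and queries. We show that it is tight only for time $O(1/\varepsilon)$.

## 2 Preliminaries

**Notation.** Write $\operatorname{tr}=2^{-n}\operatorname{Tr}$. For $A=\sum_Pa_PP$, the normalized Frobenius norm is given by $\|A\|_F^2=\operatorname{tr}A^\dagger A=\sum_P|a_P|^2$. Let $\partial_iA=\sum_{P:P_i\neq I}a_PP$, so that $J(A)=\max_i\|\partial_iA\|_F$. A nonidentity single-qubit Pauli anticommutes with exactly two of $X,Y,Z$, so

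$$\sum_{\sigma\in\{X,Y,Z\}}\|A-\sigma_iA\sigma_i\|_F^2=8\|\partial_iA\|_F^2.\tag{2.1}$$

A *random product state* is obtained by choosing, independently on each qubit, a uniform axis in $\{X,Y,Z\}$ and a uniform eigenvector of that axis. Its average is maximally mixed, so

$$\mathbb E\langle\psi|A|\psi\rangle=\operatorname{tr}A,\qquad \mathbb E|\langle\psi|A|\psi\rangle|^2\le\|A\|_F^2.\tag{2.2}$$

We fix the constants

$$K=2k\,9^k,\qquad \gamma=\frac1{32K\,9^k},\qquad b=\frac{\gamma^2}{1024}.$$

All arguments remain valid for a smaller $\gamma>0$, with $b$ changed accordingly.

### 2.1 Access model and Bell sampling

Known operations and ancillas are free. A tester may use classical randomness and measurements with finitely many outcomes, and may choose each duration based on earlier outcomes. For a fixed random seed, its acceptance probability within a bounded number of queries is a finite sum of terms

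$$\|A_rO_rA_{r-1}\cdots O_1A_0|0\rangle\|^2.\tag{2.3}$$

Here the $O_j$ are queries of fixed durations, and the $A_j$ do not depend on the oracles. By the usual hybrid argument, if the operator-norm changes of the queries sum to at most $\xi$ along every branch, the acceptance probability changes by at most $\xi$.

*Bell sampling* a unitary $U=\sum_Pu_PP$ means applying it to half of $n$ Bell pairs and measuring in the Bell basis. The outcome is $P$ with probability $|u_P|^2$. It therefore acts nontrivially on qubit $i$ with probability $\|\partial_iU\|_F^2$.

### 2.2 Useful lemmas

We use the following standard facts.

**Lemma 2.1 (Bonami and Paley–Zygmund; see [OD14]).** A real polynomial $f$ of degree at most $d$ in independent uniform signs satisfies $\mathbb Ef^4\le9^d(\mathbb Ef^2)^2$. A random variable $Y\ge0$ with $0<\mathbb EY^2<\infty$ satisfies $\Pr[Y\ge\frac12\mathbb EY]\ge(\mathbb EY)^2/(4\,\mathbb EY^2)$.

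**Lemma 2.2 (Chernoff).** If $X$ is binomial with mean $\mu$, then $\Pr[X\le\mu/2]\le e^{-\mu/8}$, and $\Pr[X\ge a]\le(e\mu/a)^a$ for every $a>0$.

**Lemma 2.3 (Chebyshev; see [Riv90]).** Let $\mathcal T_d$ be the Chebyshev polynomial of degree $d$. If $\deg p\le d$ and $|p|\le1$ on $[-1,1]$, then for $y\ge1$,

$$|p(y)|\le\mathcal T_d(y)=\cosh(d\operatorname{arcosh}y)\le(2y)^d.$$

**Lemma 2.4 (Bernstein; see [Boa54]).** Let $u(x)=\sum_jc_je^{i\omega_jx}$ be a finite sum with $\omega_j\in[-\Omega,\Omega]$ and $|u|\le1$ on $\mathbb R$. Then $|u^{(r)}|\le\Omega^r$ on $\mathbb R$ for all $r$.

## 3 The echo of two local Hamiltonians

In this section $H,H_0$ are arbitrary traceless $k$-local Hamiltonians. We write

$$\Delta=H-H_0,\qquad\eta=\|\Delta\|_F,\qquad J=\min\{J(H),J(H_0)\},$$

$$U_t=e^{-itH},\qquad V_t=e^{-itH_0},\qquad W_t=V_t^\dagger U_t.$$

### 3.1 The short-time expansion

**Lemma 3.1 (Products and commutators; cf. [CB21]).** For $k$-local operators $A,B$,

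$$\|AB\|_F\le9^k\|A\|_F\|B\|_F,\qquad\|[A,B]\|_F\le3k\,9^kJ(A)\|B\|_F.$$

*Proof.* Identify Pauli strings modulo phase with $\mathbb F_2^{2n}$. A string of weight at most $k$ has Hamming weight at most $2k$. For a real vector $u$ supported on such strings, put $f_u(x)=\sum_Pu(P)(-1)^{P\cdot x}$. Parseval, Cauchy–Schwarz and Lemma 2.1 give

$$\|u*v\|_{\ell_2}=\|f_uf_v\|_{L^2}\le\|f_u\|_{L^4}\|f_v\|_{L^4}\le9^k\|u\|_{\ell_2}\|v\|_{\ell_2}.$$

Let $u,v$ list the absolute values of the Pauli coefficients of $A,B$. The coefficients of $AB$ are bounded in absolute value by $u*v$, which proves the first inequality.

Let $u_i,v_i$ be the restrictions of $u,v$ to strings acting on qubit $i$. If $P$ and $Q$ anticommute, they carry distinct nonidentity Paulis on some qubit. That qubit lies in the supports of $P$, $Q$ and $PQ$. Hence the coefficient $c_R$ of a string $R$ in $[A,B]$ satisfies

$$|c_R|\le2\sum_{i\in\operatorname{supp}R}(u_i*v_i)(R),$$

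and it vanishes unless $R$ has weight at most $2k$. By Cauchy–Schwarz,

$$\sum_R|c_R|^2\le8k\sum_i\|u_i*v_i\|_{\ell_2}^2\le8k\,81^kJ(A)^2\sum_i\|v_i\|_{\ell_2}^2\le8k^2\,81^kJ(A)^2\|B\|_F^2.\qquad\square$$

**Proposition 3.2 (Echo expansion).** For all $t\ge0$,

$$\|W_t-I\|_F\le t\eta,\qquad\|W_t-I+it\Delta\|_F\le Kt^2(J+\eta)\eta.$$

*Proof.* Differentiating gives

$$W_t'=-iV_t^\dagger\Delta U_t,\qquad W_t''=V_t^\dagger\big([H_0,\Delta]-\Delta^2\big)U_t.$$

The first bound follows from unitary invariance of the norm. Since $[H_0,\Delta]=[H,\Delta]$, we may apply Lemma 3.1 with whichever Hamiltonian has the smaller local strength. This gives $\|W_t''\|_F\le3k\,9^k(J+\eta)\eta$ for all $t$. Taylor's formula with integral remainder completes the proof. $\square$

### 3.2 Large deviations

Define

$$D(t)=\sqrt{1-|\operatorname{tr}W_t|^2}=\|W_t-(\operatorname{tr}W_t)I\|_F\le\|W_t-I\|_F.$$

**Proposition 3.3 (Separation at a random time).** Let $\tau>0$ and suppose that $\eta\ge\max\{J,\gamma/\tau\}$. For $t$ uniform in $[\tau,2\tau]$, we have $\mathbb E\,D(t)^2\ge8b$.

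*Proof.* Put $s=\gamma/(2\eta)\le\tau/2$. Project the expansion of Proposition 3.2 onto traceless operators. Since $\Delta$ is traceless,

$$D(s)\ge s\eta-2Ks^2\eta^2=\frac\gamma2(1-K\gamma)\ge\frac\gamma4.$$

For unitaries $A,B$, the quantity $\sqrt{1-|\operatorname{tr}A^\dagger B|^2}$ is the trace distance between their Choi states. It obeys the triangle inequality. It is also unchanged by taking adjoints, and by multiplying both arguments by a common unitary on either side. Since $U_s=U_{t+s}U_t^\dagger$ and $V_s=V_{t+s}V_t^\dagger$, we get $D(s)\le D(t+s)+D(t)$ for every $t$. Squaring and integrating over $t\in[\tau,2\tau-s]$ gives

$$\frac\tau2D(s)^2\le4\int_\tau^{2\tau}D(t)^2\,dt.$$

Thus $\mathbb E\,D(t)^2\ge D(s)^2/8\ge\gamma^2/128=8b$. $\square$

## 4 Certification when the local strength is known

We keep the notation of Section 3. Increasing $G$ if necessary, we assume that $G\ge\max\{J,\varepsilon\}$, and we set $\tau=\gamma/G$.

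### 4.1 The signal on random product states

**Lemma 4.1 (Energy differences; after [LS25]).** Let $\psi,\phi$ be independent random product states, and let $F=\langle\psi|\Delta|\psi\rangle-\langle\phi|\Delta|\phi\rangle$. Then $\Pr[|F|\ge3^{-k/2}\eta]\ge27^{-k}/4$.

*Proof.* We may assume $\eta>0$. Condition on the axes of both states. Then $F$ is a polynomial of degree at most $k$ in $2n$ signs. Its second moment is $Y=\|\Delta_1\|_F^2+\|\Delta_2\|_F^2\le2\eta^2$, where $\Delta_1,\Delta_2$ consist of the terms of $\Delta$ that are diagonal in the respective bases.

Each term is diagonal with probability at least $3^{-k}$, so $\mathbb EF^2=\mathbb EY\ge2\cdot3^{-k}\eta^2$. Bonami's inequality gives $\mathbb EF^4\le9^k\,\mathbb EY^2\le2\cdot9^k\eta^2\,\mathbb EY$. Apply Paley–Zygmund to $F^2$. $\square$

Put $a_\psi=\langle\psi|W_t|\psi\rangle$ and $z=a_\psi\overline{a_\phi}$. Both lie in the closed unit disk.

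**Proposition 4.2 (Signal from one step).** Suppose that $\eta\ge\varepsilon$. For independent random product states $\psi,\phi$ and $t$ uniform in $[\tau,2\tau]$,

$$\Pr\big[|1-z|\ge4b\varepsilon/G\big]\ge2b.$$

*Proof.* *Case $\eta\le G$.* Fix any $t\in[\tau,2\tau]$ and let $E=W_t-I+it\Delta$. Since $t(J+\eta)\le4\gamma$, Proposition 3.2 gives $\|E\|_F\le4K\gamma t\eta$. Write

$$a_\psi-a_\phi=-itF+r,\qquad r=\langle\psi|E|\psi\rangle-\langle\phi|E|\phi\rangle.$$

Independence and (2.2) give $\mathbb E|r|^2\le2\|E\|_F^2$. By Markov's inequality,

$$\Pr\big[|r|\ge\tfrac12\,3^{-k/2}t\eta\big]\le128\cdot3^kK^2\gamma^2\le27^{-k}/8.$$

Together with Lemma 4.1, this shows that with probability at least $27^{-k}/8\ge2b$,

$$|a_\psi-a_\phi|\ge\tfrac12\,3^{-k/2}t\eta\ge\tfrac12\,3^{-k/2}\gamma\varepsilon/G\ge4b\varepsilon/G.$$

The claim follows because $|1-z|^2-|a_\psi-a_\phi|^2=(1-|a_\psi|^2)(1-|a_\phi|^2)\ge0$.

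*Case $\eta>G$.* By (2.2), $\mathbb E_{\psi,\phi}\,z=|\operatorname{tr}W_t|^2$. Proposition 3.3 therefore gives $\mathbb E(1-\operatorname{Re}z)\ge8b$. Since $1-\operatorname{Re}z\in[0,2]$, it is at least $4b$ with probability at least $2b$. This suffices, as $\varepsilon\le G$. $\square$

### 4.2 Putting everything together

> **Algorithm 1: $\textsf{Compare}(G,\varepsilon,\delta)$**
>
> Set $\tau=\gamma/G$, $M=\lceil G/(b\varepsilon)\rceil$ and $R=\lceil(4/b)\ln(1/\delta)\rceil$. Run $R$ independent rounds:
>
> 1. Draw random product states $\psi,\phi$, a uniform $t\in[\tau,2\tau]$ and a uniform $m\in\{1,\dots,M\}$.
> 2. Prepare two copies of $\frac1{\sqrt2}\big(|0\rangle|\psi\rangle^{\otimes m}+|1\rangle|\phi\rangle^{\otimes m}\big)$.
> 3. Apply $e^{-itH}$ to each of the $m$ registers of the first copy, and $e^{-itH_0}$ to each of those of the second.
> 4. Perform a swap test on the two copies. The round *fails* on the antisymmetric outcome.
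>
> Reject if some round fails. Otherwise accept.

**Theorem 4.3 (Main algorithm).** Let $G\ge\max\{J,\varepsilon\}$. Algorithm 1 always accepts if $H=H_0$, and it rejects with probability at least $1-\delta$ if $\eta\ge\varepsilon$. It makes at most $4RG/(b\varepsilon)$ queries, of total duration at most $8\gamma R/(b\varepsilon)$.

*Proof.* The two states entering the swap test have overlap $(a_\psi^m+a_\phi^m)/2$. A round therefore fails with probability

$$\frac12\Big(1-\frac{|a_\psi^m+a_\phi^m|^2}4\Big)\ge\frac{1-\operatorname{Re}z^m}4.\tag{4.1}$$

If $H=H_0$, the left side is zero.

Suppose that $\eta\ge\varepsilon$. On the event of Proposition 4.2 we have $M|1-z|\ge4$, and hence

$$\Big|\frac1M\sum_{m=1}^Mz^m\Big|\le\frac2{M|1-z|}\le\frac12.$$

So each round fails with probability at least $2b\cdot\frac18=b/4$. All rounds pass with probability at most $e^{-bR/4}\le\delta$.

Finally, a round makes at most $2M\le4G/(b\varepsilon)$ queries, each of duration at most $2\gamma/G$. $\square$

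This proves Theorem 1.1. In Problem 1(a), the tester computes $G=\max\{J(H_0),\varepsilon\}$ and applies $e^{-itH_0}$ itself. This gives the upper bound in Theorem 1.2.

### 4.3 Variants

**One qubit of memory.** A round can also be run on $2n+1$ qubits. Prepare a control qubit in $|+\rangle$ and repeat the following $m$ times: prepare $|\psi\rangle|\phi\rangle$, apply a controlled swap, apply $U_t\otimes V_t$, apply another controlled swap, and discard both registers. The two branches produce $U_t\psi\otimes V_t\phi$ and $V_t\psi\otimes U_t\phi$, whose overlap is $z$. The control qubit is thus found in $|-\rangle$ with probability $(1-\operatorname{Re}z^m)/2$, and the same proof applies.

**Tolerance.** The left side of (4.1) is at most $\frac m2(|1-a_\psi|+|1-a_\phi|)$. By (2.2) and Proposition 3.2, its mean is at most $2M\tau\eta\le4\gamma\eta/(b\varepsilon)$. This is at most $b/8$ when $\eta\le b^2\varepsilon/(32\gamma)$. Comparing the fraction of failures in $O(b^{-1}\log(1/\delta))$ rounds with $3b/16$ therefore separates $\eta\le2^{-O(k)}\varepsilon$ from $\eta\ge\varepsilon$.

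**A common time step.** Let $J_1(H)=\max_i\sum_{P:P_i\ne I}|h_P|$ be the local $\ell_1$-norm. It is $O(1)$ for lattice models with bounded couplings.

**Proposition 4.4 (Fixed duration).** After decreasing $\gamma$ to a suitable constant depending only on $k$, Theorem 4.3 holds with $t=\tau$ in every round, under either of the following promises:

1. $\|H\|_F+\|H_0\|_F\le G$;
2. $J(H)\le G$ and $J_1(H_0)\le G$.

*Proof.* The randomness of $t$ was used only in the case $\eta>G$ of Proposition 4.2. The first promise excludes this case. Under the second, Lemma A.1 gives $D(\tau)^2\ge\gamma^2/4\ge8b$, which replaces Proposition 3.3. $\square$

## 5 A matching lower bound for every target

**Theorem 5.1 (Instance-wise lower bound).** Let $H_0$ be traceless and $k$-local, and let $\varepsilon\le J(H_0)$. Suppose that a tester solves Problem 1(a) for this target with at most $q$ queries of total absolute duration at most $T$. Inverse and controlled queries are allowed. Then

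$$q\ge\frac{J(H_0)}{8\varepsilon}\ln\frac{1-\delta}\delta,\qquad T\ge\frac{1-2\delta}\varepsilon.$$

*Proof.* Replacing $H_0$ by $H_0+\varepsilon Z_1$ changes a query of duration $t$ by at most $\varepsilon|t|$. The hybrid argument gives the standard bound on $T$.

For the query bound, write $J=J(H_0)$ and choose a qubit $i$ attaining it. Split $\partial_iH_0$ according to the Pauli on qubit $i$. One of the three parts, say that of $\sigma$, has squared norm at most $J^2/3$. Put

$$S_\theta=e^{-i\theta\sigma_i/2},\qquad H^{(\theta)}=S_\theta H_0S_\theta^\dagger.$$

This Hamiltonian is traceless and $k$-local. The conjugation rotates the other two parts by the angle $\theta$, so for $|\theta|\le\pi$,

$$\|H^{(\theta)}-H_0\|_F\ge2|\sin(\theta/2)|\sqrt{2/3}\,J\ge|\theta|J/2.$$

Let $p(\theta)$ be the acceptance probability on $H^{(\theta)}$, and let $\theta_0=2\varepsilon/J\le2$. Then $p(0)\ge1-\delta$, while $0\le p(\theta)\le\delta$ for $\theta_0\le|\theta|\le\pi$.

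For every real $t$, the entries of $e^{-itH^{(\theta)}}=S_\theta e^{-itH_0}S_\theta^\dagger$ are trigonometric polynomials of degree at most one in $\theta$. The same holds for controlled queries. By (2.3), $p$ is a trigonometric polynomial of degree at most $2q$. Its even part is a polynomial of degree at most $2q$ in $\cos\theta$, bounded by $\delta$ on $[-1,\cos\theta_0]$.

The increasing affine map from this interval onto $[-1,1]$ sends $1$ to $1+2u^2$, where $u=\tan(\varepsilon/J)\le2\varepsilon/J$. Lemma 2.3 gives

$$\frac{1-\delta}\delta\le\mathcal T_{2q}(1+2u^2)=\cosh(4q\operatorname{arsinh}u)\le e^{8q\varepsilon/J}.\qquad\square$$

This completes the proof of Theorem 1.2.

## 6 Certification without prior knowledge

### 6.1 Testing the local strength

The procedure $\textsf{Check}(G,N)$ draws $N$ Bell samples of $e^{-itH}$, each with an independent uniform $t\in[\gamma/G,2\gamma/G]$. It *passes* if every qubit lies in the support of fewer than $bN/2$ of the samples. It makes $N$ queries and uses time at most $2\gamma N/G$.

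**Lemma 6.1 (Strength test).** If $J(H)\ge G$, then $\textsf{Check}(G,N)$ passes with probability at most $e^{-bN/8}$. For every $H$, it fails with probability at most $n\,(150J(H)/G)^{bN}$.

*Proof.* The number of samples acting on qubit $i$ is binomial with parameters $N$ and $\pi_i=\mathbb E_t\|\partial_iU_t\|_F^2$.

Suppose that $J(H)\ge G$, and let $i$ attain $J(H)$. By (2.1), some $\sigma$ satisfies $\|H-\sigma_iH\sigma_i\|_F\ge J(H)$. Proposition 3.3, applied to the pair $(H,\sigma_iH\sigma_i)$, gives $\mathbb E_t\|U_t-\sigma_iU_t\sigma_i\|_F^2\ge8b$. Hence $\pi_i\ge b$ by (2.1), and Lemma 2.2 proves the first claim.

For all $i$ and $\sigma$, Proposition 3.2 gives $\|U_t-\sigma_iU_t\sigma_i\|_F\le t\|H-\sigma_iH\sigma_i\|_F$. By (2.1),

$$\pi_i\le(2\gamma J(H)/G)^2=4096\,b\,(J(H)/G)^2.$$

Apply Lemma 2.2 with $a=bN/2$ and take a union bound over the qubits. The second claim follows because $8192e<150^2$. $\square$

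**Theorem 6.2 (Upper bound).** For every $\kappa\ge1$ there is a tester that solves Problem 1(c) on all pairs, with $\delta=1/3$ and evolution time $O(1/\varepsilon)$. With probability at least $0.99$, it makes $O(q^*)$ queries if $J(H)\le\kappa\varepsilon$, and $O(\kappa+\ln n+J(H)/\varepsilon)$ queries in general.

*Proof.* Let $\lambda=q^*+\ln n$. Set $y_0=s_0=q^*$, and for $j\ge1$ set $y_j=2^j\lambda$ and $s_j=\lambda+j$. For $j=0,1,2,\dots$, run $\textsf{Check}(G_j,N_j)$ with

$$G_j=150e\,\varepsilon y_j,\qquad N_j=\lceil40s_j/b\rceil.$$

At the first $j$ that passes, return the output of $\textsf{Compare}(G_j,\varepsilon,1/10)$.

*Correctness and time.* By Lemma 6.1, the probability that some check with $G_j\le J(H)$ passes is at most $\sum_{j\ge0}e^{-5(j+1)}<0.01$. The total error is thus below $1/3$. All the checks together use time $O(\varepsilon^{-1}\sum_js_j/y_j)=O(1/\varepsilon)$. So does the final call, whatever the value of $G_j$.

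*Queries when $J(H)\le\kappa\varepsilon$.* Put $x=e+\kappa^{-1}\ln n$. Then $eq^*/\kappa\ge x/\ln x\ge\sqrt x$. Since also $q^*\ge\kappa\ge1$,

$$q^*\ln(eq^*/\kappa)\ge\max\{1,\tfrac12\ln n\}.$$

The first check therefore fails with probability at most $n\,(\kappa/(eq^*))^{40q^*}\le e^{-38}$. If it passes, the tester makes $O(N_0+G_0/\varepsilon)=O(q^*)$ queries.

*Queries in general.* Let $j_*\ge1$ be the least index with $\varepsilon y_{j_*}\ge J(H)$. Each check with $j\ge j_*$ fails with probability at most $ne^{-40s_j}\le e^{-40}$. In particular, the tester halts almost surely. If a check passes by stage $j_*$, the number of queries is $O(y_{j_*})=O(\lambda+J(H)/\varepsilon)$. $\square$

### 6.2 Hiding one strong field

The matching lower bound already holds for $1$-local Hamiltonians.

**Theorem 6.3 (Lower bound).** Let $\kappa\ge1$. Suppose that a tester with query access to two $1$-local Hamiltonians has the following properties.

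1. It accepts every pair at distance at least $\varepsilon$ with probability at most $1/3$.
2. On every pair $(H,H)$ with $J(H)\le\kappa\varepsilon$, with probability at least $2/3$ it accepts within $q$ queries and time $T$.

Then $q>\kappa/12$ and

$$\ln(n/3)\le(264\,\varepsilon Tq+6)\ln(24q/\kappa).\tag{6.1}$$

In particular, $T=O(1/\varepsilon)$ implies $q=\Omega(q^*)$.

*Proof.* Make the tester reject whenever it is about to exceed either budget. Both properties are preserved. Put $J=\kappa\varepsilon$. Theorem 5.1 for the target $JZ_1$ gives $q\ge\kappa(\ln2)/8>\kappa/12$. Hence $L:=12q\varepsilon$ exceeds $J$.

For $h\in\mathbb R^n$, let $H_h=\sum_ih_iZ_i$, and let $p(h)$ be the acceptance probability on the equal pair $(H_h,H_h)$. By assumption, $p\ge2/3$ on $[-J,J]^n$.

*A strong field forces rejection.* Suppose that $h_i=L$ for some $i$. Choose $\theta\in(0,\pi)$ with $2L\sin(\theta/2)=\varepsilon$, and let $S=e^{-i\theta X_i/2}$. The pair $(H_h,SH_hS^\dagger)$ is at distance $\varepsilon$, and $\|S-I\|_{\rm op}=2\sin(\theta/4)\le\varepsilon/L$. Conjugation by $S$ thus changes each query by at most $2\varepsilon/L$. The hybrid argument gives

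$$p(h)\le\frac13+\frac{2q\varepsilon}L=\frac12.\tag{6.2}$$

*Extrapolating in one field.* Put $d=\lceil22TL\rceil+5$ and $x_j=J\cos(j\pi/d)$ for $0\le j\le d$. Let $w_j$ be the value at $L$ of the $j$th Lagrange basis polynomial for these nodes. Since $L>J$, the sign of $w_j$ is $(-1)^j=\mathcal T_d(x_j/J)$. Therefore

$$\sum_jw_j=1,\qquad\sum_j|w_j|=\mathcal T_d(L/J)\le(2L/J)^d.$$

Fix all coordinates of $h$ but one, and let $u$ be the acceptance probability as a function of the remaining coordinate. For a fixed random seed, (2.3) shows that $u$ is a finite exponential sum with frequencies in $[-2T,2T]$. It takes values in $[0,1]$ on all of $\mathbb R$. Lemma 2.4 and the Lagrange remainder formula give

$$\Big|u(L)-\sum_jw_ju(x_j)\Big|\le\frac{(2T)^{d+1}(2L)^{d+1}}{(d+1)!}\le\Big(\frac{4eTL}{d+1}\Big)^{d+1}\le\frac1{64}.\tag{6.3}$$

This inequality survives averaging over the seed.

*Two indistinguishable priors.* Suppose, for a contradiction, that $n\ge3(2L/J)^d$. Let $\alpha=3/n$, let $w_j^\pm=\max\{\pm w_j,0\}$, and put $c=1-\alpha\sum_jw_j^+\ge0$. Writing $[x]$ for the unit mass at $x$, define

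$$\mu=c\,[0]+\alpha\sum_jw_j^+[x_j],\qquad\nu=c\,[0]+\alpha\,[L]+\alpha\sum_jw_j^-[x_j].$$

Both are probability measures, and $\nu-\mu=\alpha\big([L]-\sum_jw_j[x_j]\big)$. Replacing $\mu$ by $\nu$ one coordinate at a time and using (6.3), we get

$$\big|\mathbb E_{\mu^{\otimes n}}p-\mathbb E_{\nu^{\otimes n}}p\big|\le\frac{n\alpha}{64}=\frac3{64}.$$

The measure $\mu$ is supported on $[-J,J]$, so $\mathbb E_{\mu^{\otimes n}}p\ge2/3$. Under $\nu^{\otimes n}$, some coordinate equals $L$ except with probability $(1-\alpha)^n\le e^{-3}$. By (6.2), $\mathbb E_{\nu^{\otimes n}}p\le\frac12+e^{-3}$. This is a contradiction, since $\frac3{64}+e^{-3}<\frac16$. Hence $n<3(2L/J)^d$, which gives (6.1).

*The Heisenberg limit.* Let $\varepsilon T=O(1)$. Since $q>\kappa/12$, we may assume that $n\ge9$ and $q<\ln n$, as otherwise $q=\Omega(q^*)$ is immediate. Then $\ln(24q/\kappa)\le5\ln(e+\kappa^{-1}\ln n)$, and (6.1) gives $q=\Omega\big(\ln n/\ln(e+\kappa^{-1}\ln n)\big)$. Together with $q>\kappa/12$, this is $q=\Omega(q^*)$. $\square$

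Theorems 6.2 and 6.3 prove Theorem 1.3.

## References

- [ACC+26] R. R. Allen, M. C. Caro, Y. Chen, T. Gur, A. Lowe. The power of time reversal in Hamiltonian property testing. arXiv:2610.04996.
- [BCE+26] A. Bluhm, M. C. Caro, F. Escudero Gutiérrez, J. Lee, A. Oufkir, C. Rouzé, M. Shin. Certifying and learning local quantum Hamiltonians. arXiv:2603.29809.
- [BCWW01] H. Buhrman, R. Cleve, J. Watrous, R. de Wolf. Quantum fingerprinting. arXiv:quant-ph/0102001.
- [BLMT24] A. Bakshi, A. Liu, A. Moitra, E. Tang. Structure learning of Hamiltonians from real-time evolution. arXiv:2405.00082.
- [Boa54] R. P. Boas. *Entire Functions*. Academic Press, 1954.
- [BZMT26] S. Brahmachari, S. Zhu, I. Marvian, Y. Tong. Learning Hamiltonians in the Heisenberg limit with static single-qubit fields. arXiv:2601.10380.
- [CB21] C.-F. Chen, F. G. S. L. Brandão. Average-case speedup for product formulas. arXiv:2111.05324.
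- [DOS24] A. Dutkiewicz, T. E. O'Brien, T. Schuster. The advantage of quantum control in many-body Hamiltonian learning. *Quantum* 8, 2024.
- [ELZ26] F. Escudero Gutiérrez, J. Lee, S. Zur. Hamiltonian locality testing and certification do not achieve the Heisenberg limit. arXiv:2610.03205.
- [FKM+26] S. T. Flammia, D. Khitrin, M. Ma, J. Sikora, Y. Tong, A. Zheng. Autonomous Hamiltonian certification and changepoint detection. arXiv:2603.26655.
- [GJW+25] M. Gao, Z. Ji, Q. Wang, W. Yu, Q. Zhao. Quantum Hamiltonian certification. arXiv preprint, 2025.
- [GLM06] V. Giovannetti, S. Lloyd, L. Maccone. Quantum metrology. *Phys. Rev. Lett.* 96, 010401, 2006.
- [KMC22] J. Knörzer, D. Malz, J. I. Cirac. Cross-platform verification in quantum networks. arXiv:2212.07789.
- [LS25] J. Lee, M. Shin. Optimal certification of constant-local Hamiltonians. arXiv preprint, December 2025.
- [MFPT24] M. Ma, S. T. Flammia, J. Preskill, Y. Tong. Learning $k$-body Hamiltonians via compressed sensing. arXiv preprint, 2024.
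- [MO10] A. Montanaro, T. J. Osborne. Quantum boolean functions. *Chicago J. Theoret. Comput. Sci.*, 2010.
- [MW23] N. S. Mande, R. de Wolf. Tight bounds for quantum phase estimation and related problems. ESA 2023.
- [OD14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- [Riv90] T. J. Rivlin. *Chebyshev Polynomials*, 2nd ed. Wiley, 1990.
- [ST26] M. Shin, Y. Tong. Hamiltonian learning and certification via eigenphase engineering. arXiv:2609.26596.
- [WY19] Y. Wu, P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.* 47, 2019.

## Appendix A Deferred proofs

We use the notation of Section 3. The next lemma handles a large deviation at a single prescribed time. The idea is to compare the echo with its conjugate by a sparse random Pauli string, which isolates a small part of $\Delta$.

**Lemma A.1 (Separation at a fixed time).** There is $c_k>0$ with the following property. If $J(H)\le G$, $J_1(H_0)\le G$ and $\eta\ge G>0$, then $D(t)\ge Gt/2$ for all $0\le t\le c_k/G$.

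*Proof.* Let $\rho=G^2/\eta^2$. Include each qubit in a set $S$ independently with probability $\rho$, and let $P$ be uniform in $\{I,X,Y,Z\}^S$. For an operator depending on $P$, write $\|\cdot\|_*^2=\mathbb E\|\cdot\|_F^2$. A string of weight $w$ anticommutes with $P$ with probability $\frac12(1-(1-\rho)^w)$. Hence every fixed traceless $\ell$-local operator $A$ satisfies

$$2\rho\|A\|_F^2\le\|A-PAP\|_*^2\le2\rho\ell\|A\|_F^2.\tag{A.1}$$

Put $\Delta_s=V_s^\dagger\Delta V_s$ and $B_s=\Delta_s-P\Delta_sP$.

*Size of $B_0$.* By (A.1), $\sqrt2\,G\le\|B_0\|_*\le\sqrt{2k}\,G$. Let $\beta_i=\|\partial_i\Delta\|_F^2$. Then $\beta_i\le4G^2$, $\sum_i\beta_i\le k\eta^2$, and $\|B_0\|_F^2\le4\sum_{i\in S}\beta_i$. Therefore

$$\mathbb E\|B_0\|_F^4\le16\Big[\Big(\rho\sum_i\beta_i\Big)^2+\rho\sum_i\beta_i^2\Big]=O(G^4).\tag{A.2}$$

*Variation of $B_s$.* Consider the matrix of $A\mapsto[H_0,A]$ in the Pauli basis. The row and the column of a weight-$w$ string each have absolute sum at most $2Gw$. Let $A_0=\Delta$ and $A_j=[H_0,A_{j-1}]$. Then $A_j$ is $(j+1)k$-local, and the Schur test gives $\|A_j\|_F\le2Gk(j+1)\|A_{j-1}\|_F$. Thus $\|A_j\|_F\le(2Gk)^j(j+1)!\,\eta$. Since $\Delta_s=\sum_j(is)^jA_j/j!$, inequality (A.1) gives, for $0\le s\le1/(4kG)$,

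$$\|B_s-B_0\|_*\le\sqrt{2k}\,G\sum_{j\ge1}(j+1)^{3/2}(2Gks)^j=O(G^2s).$$

By Lemma 3.1, we also have

$$\|W_s^\dagger B_0W_s-B_0\|_F\le s\big(\|[H,B_0]\|_F+\|[H_0,B_0]\|_F\big)=O(Gs)\,\|B_0\|_F.$$

Combining the last two bounds,

$$\|W_s^\dagger B_sW_s-B_0\|_*=O(G^2s).\tag{A.3}$$

*Comparing the two echoes.* Let $Y_s=(PW_sP)^\dagger W_s$. From $W_s'=-i\Delta_sW_s$ we obtain $Y_s'=-iY_sW_s^\dagger B_sW_s$. Hence

$$\frac{d}{ds}\big(Y_se^{isB_0}\big)=-iY_s\big(W_s^\dagger B_sW_s-B_0\big)e^{isB_0}.$$

Integrating and using (A.3) gives $\|Y_t-e^{-itB_0}\|_*=O(G^2t^2)$. Lemma 3.1 and (A.2) give

$$\|e^{-itB_0}-I+itB_0\|_*\le\tfrac12t^2\|B_0^2\|_*=O(G^2t^2).$$

It follows that $\|Y_t-I\|_*\ge\sqrt2\,Gt-O(G^2t^2)$, which is at least $Gt$ when $Gt\le c_k$ for a sufficiently small $c_k$. Finally, for every $P$,

$$\|Y_t-I\|_F=\|W_t-PW_tP\|_F\le2\|W_t-(\operatorname{tr}W_t)I\|_F=2D(t).\qquad\square$$
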